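# Finding near-optimal flash caching strategies via tight bounds on off-line write amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flash memory is written in pages but erased in blocks, so a flash cache must either copy items that it wants to keep or leave some of its space idle. The off-line optimum ${}_{\mathrm m}\mathrm{OPT}$ of Lyons, Rangaswami and Xie accounts for neither cost. We determine the worst-case trade-off between the two for unit-size items, stored without coding or an off-device buffer.

Suppose that $m$ blocks of live data are kept on a device with $s$ spare blocks and $B\ge2$ pages per block, where $m$ is large. The optimal off-line number of extra writes per admitted item is $\Theta(\min\{B,\log m/\log s\})$ for $2\le s\le\sqrt m$, and it decays as $\exp(-\Theta(s^2/m))$ for $\sqrt m\le s\le m/300$. We also show that, for every fixed positive write cost, a cache with $n$ erase blocks can attain a $1-O(\sqrt{\log n/n})$ fraction of ${}_{\mathrm m}\mathrm{OPT}$ by a policy computable in polynomial time. The order of this loss is best possible.

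*Keywords:* Offline cache management, Non-datapath caching, Erase blocks, Write amplification, Over-provisioning

## 1. Introduction

A cache built from flash memory wears out as it is used, and its policy has to weigh the hits that an item will bring against the cost of writing it. Such a cache may decline to store a requested item, and is then called a *non-datapath cache*. Lyons, Rangaswami and Xie [9] measure a policy by the utility

$$(\text{number of hits})-\alpha\cdot(\text{number of writes}).$$

They show that its maximum ${}_{\mathrm m}\mathrm{OPT}(\alpha,w,\mathcal R)$, for a cache of $w$ spaces and a known request sequence $\mathcal R$, can be computed in polynomial time by minimum cost flow, together with a policy attaining it.

In that model each cache space can be overwritten on its own. A flash device does not allow this. Its pages are grouped into *blocks*, and a page can be reused only after its whole block has been erased. Items in the block that are still wanted must first be copied, and the copies cause further wear. Cheng et al. [3] posed the problem of finding an off-line optimum under these conditions and studied heuristics for it.

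In this work we ask how much erase blocks cost a policy that knows the future. The first form of the question takes the caching decisions as given. A *trace* is a sequence of admissions and evictions that keeps at most $mB$ items at a time. It is to be carried out on a device with $m+s$ blocks of $B$ pages. The *write amplification* of a schedule is its number of page writes divided by the number of admissions. Let $\Lambda(m,s,B)$ be the supremum, over all traces, of the least achievable write amplification. Section 2 gives the full definitions. All logarithms are to base 2.

**Theorem 1.1** *(Main Theorem). There are absolute constants $c,C,m_0>0$ such that the following hold for all $m\ge m_0$ and $B\ge2$.*

*(a) If $2\le s\le\sqrt m$, then*
$$c\min\Big\{B,\frac{\log m}{\log s}\Big\}\le\Lambda(m,s,B)-1\le C\min\Big\{B,\frac{\log m}{\log s}\Big\}.$$

*(b) If $\sqrt m\le s\le m/300$, then*
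$$c\,e^{-Cs^2/m}\le\Lambda(m,s,B)-1\le C\,e^{-cs^2/m}.$$
*The upper bound holds for all $\sqrt m\le s\le m$.*

*(c) Fix an integer $r\ge1$. If $m\to\infty$ with $B\ge\log m$, $\ s/m^{1/(r+1)}\to\infty$ and $s/m^{1/r}\to0$, then $\Lambda(m,s,B)\to r$.*

Thus copying can be made negligible exactly when $s/\sqrt m\to\infty$, whatever the block size $B\ge2$. Below this threshold the optimum is a staircase. If $B\ge\log m$ and $s=\lceil m^\gamma\rceil$, where $0<\gamma<1$ and $1/\gamma$ is not an integer, then $\Lambda$ tends to $\lfloor1/\gamma\rfloor$.

The second form of the question lets the policy choose what to cache as well. Let ${}_{\mathrm f}\mathrm{OPT}(\alpha,n,B,\mathcal R)$ be the largest utility achievable on a device with $n$ blocks of $B$ pages, where every page write, including every copy, costs $\alpha$. We compare it with ${}_{\mathrm m}\mathrm{OPT}$ at the same physical capacity.

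**Theorem 1.2.** *For every $\alpha>0$ there are $c_\alpha,C_\alpha,n_\alpha>0$ such that the following hold for all $n\ge n_\alpha$ and $B\ge2$.*

*(a) For every request sequence $\mathcal R$,*
$$\Big(1-C_\alpha\sqrt{\tfrac{\log n}{n}}\Big)\,{}_{\mathrm m}\mathrm{OPT}(\alpha,nB,\mathcal R)\le{}_{\mathrm f}\mathrm{OPT}(\alpha,n,B,\mathcal R)\le{}_{\mathrm m}\mathrm{OPT}(\alpha,nB,\mathcal R).$$
*A flash policy attaining the lower bound can be computed in polynomial time.*

*(b) There is a request sequence $\mathcal R$ with ${}_{\mathrm m}\mathrm{OPT}(\alpha,nB,\mathcal R)>0$ and*
$${}_{\mathrm f}\mathrm{OPT}(\alpha,n,B,\mathcal R)\le\Big(1-c_\alpha\sqrt{\tfrac{\log n}{n}}\Big)\,{}_{\mathrm m}\mathrm{OPT}(\alpha,nB,\mathcal R).$$

**Our approach.** A block wastes little space only if its pages are written at about the same time and become useless at about the same time. With $s$ spare blocks, an item that is being written has in effect $O(s)$ blocks to choose from. After $k$ writes it can therefore reach about $s^k$ erasures, and each of them suits about $sB$ eviction times. Covering $mB$ possible eviction times requires roughly $s^{k+1}\ge m$. An encoding argument makes this precise, and a timing wheel meets the bound.

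Above the threshold, the obstacle is that lifetimes come in many scales. We show that $J$ scales can be served without copying using $O(\sqrt{mJ})$ spare blocks. The key step is a packing whose waste at each moment is controlled by the number of items that are live at that moment. Items that outlive all $J$ scales are rare, and cause only $O(2^{-J})$ copies per admission. A random instance with $J$ scales shows that the bound $\sqrt{mJ}$ cannot be improved. The same instance gives Theorem 1.2(b).

**Related work.** The closest earlier work on write amplification is that of Lange, Naor and Yadgar [7], who formulated SSD management as a worst-case problem. They gave a near-optimal off-line algorithm, whose number of rewrites is negligible on a large device with a fixed fraction of spare space. They also proved that the greedy rule is optimal among deterministic online algorithms, and they later obtained optimal algorithms with predictions [8]. When a fixed fraction of the device is spare, Theorem 1.1(b) gives $e^{-\Omega(m)}$ rewrites per admission. We know of no earlier exponentially small bound, and of no earlier matching off-line lower bounds.

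Grouping pages by the time at which they die is a familiar principle in storage systems [5]. Wang et al. [11] observe that it avoids all copying if the number of open segments may grow with the input. Jiang et al. [6] study the static problem of permuting the contents of $m$ blocks, for which sorting uses $O(m\log m)$ erasures and coding uses $O(m)$.

Several of our tools are borrowed. Section 3.1 uses the hierarchical timing wheels of Varghese and Lauck [10]. Cutting intervals into strips by one endpoint and bundling them by the other comes from Buchsbaum et al. [2]. In Section 3.2 we add a symmetric split that ties the waste to the current load. The recursion in Section 3.3 resembles distribution sweeping [4], and the counting in Section 4.1 is in the spirit of the permuting bound of Aggarwal and Vitter [1].

### 1.1. Further remarks on the model and the constants

As in [9], all items have the same size and enter the cache only when they are requested and missed. Pages hold plain copies of items, and there is no buffer outside the device in which items can be rearranged. Our lower bounds are for this model. We count total wear and do not address its distribution among the blocks.

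Theorem 1.2(a) has a counterpart for a hard limit on writes, which we prove in Section 5. Theorem 1.2(b) concerns the distance between the two optima, and leaves open the complexity of computing ${}_{\mathrm f}\mathrm{OPT}$ exactly. We have not tried to optimize the constants.

## 2. Background on flash devices and traces

### 2.1. Flash devices

A device consists of blocks of $B$ pages. Each page is *clean*, *valid* or *invalid*, and initially all are clean. Each stored item occupies one valid page. There are five operations.

- **Admit:** write an item that is not stored into a clean page.
- **Move:** write a stored item into a clean page and invalidate its old page.
- **Pad:** write junk into a clean page, making it invalid.
- **Evict:** invalidate the page of a stored item.
- **Erase:** make clean a block all of whose pages are invalid.

The first three count as one *write* each. Pads ensure that erasing a partly used block is charged in full. Consequently, on a device with $n$ blocks, the number of erasures differs from $1/B$ times the number of writes by at most $n$.

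A *flash policy* serves a request sequence using these operations. A request is a hit if its item is stored. An item may be admitted only between a miss on it and the next request of the sequence.

### 2.2. Traces and schedules

A *trace of capacity $w$* has steps $0,\dots,N-1$. Each step admits a new item, and each step from step $w$ on also evicts one of the $w$ live items. Evictions are thus postponed until the space is needed, as in [9]. We write $b_x$ and $d_x$ for the steps that admit and evict $x$, with $d_x=\infty$ if there is no eviction. The *lifetime* of $x$ is $d_x-b_x$.

A *schedule* performs the steps in order, each as a single operation, with any moves, pads and erasures in between. Then $\Lambda(m,s,B)$ is the least $A$ such that every trace of capacity $mB$ with $N$ steps has a schedule on $m+s$ blocks with at most $AN$ writes.

In our constructions we assume an unlimited supply of clean blocks, and erase a block as soon as all its pages are invalid. A block is *in use* if it is not entirely clean. A page is *idle* if it is not valid and its block is in use. If $w=mB$ and there are never more than $sB$ idle pages, then at most $m+s$ blocks are in use at any time, so the schedule fits on the device.

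### 2.3. Bounding the lifetimes

**Lemma 2.1.** *Let $M>w$ be an integer. Every trace of capacity $w$ with $N$ steps can be converted into one with at most $N/(1-w/M)$ steps, such that any schedule for the new trace yields one for the old trace with the same blocks and number of writes. In the new trace, the items that are never evicted can be given distinct nominal eviction steps beyond its end so that every lifetime is at most $M$.*

**Proof.** Build the new trace step by step. If the item admitted at step $t-M$ is still live, let step $t$ be a *renewal*, which evicts it and admits a fresh item that takes over its role. Otherwise let step $t$ be the next step of the old trace. In terms of the old trace, a renewal is a move.

Each renewal evicts an item that was live for $M$ steps, and at most $w$ items are live at a time. Hence at most $wt/M$ of the first $t$ steps are renewals. The construction therefore ends after $N'$ steps, where $N'\le N+wN'/M$.

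The $i$-th oldest item live at the end, for $i=0,1,\dots$, was admitted no earlier than step $N'-M+i$. Give it the eviction step $N'+i$. □

## 3. Schedule construction

A *log* is a sequence of blocks to which items are appended, a clean block being added whenever the last one is full. Given an integer $f\ge2$, put $\Delta_i=Bf^i$. An *$i$-window* is an interval of steps $[a\Delta_i,(a+1)\Delta_i)$, and the integer $a$ is its index.

### 3.1. A timing wheel

**Lemma 3.1.** *Let $r\ge1$ and $f\ge2$. Any set of items of a trace whose lifetimes are at most $Bf^{r+1}$ can be stored with at most $r$ writes per item, no pads, and at most $4rfB$ idle pages.*

**Proof.** For each level $i=1,\dots,r$ keep $f+1$ logs. The $i$-window of index $a$ uses log number $a\bmod(f+1)$ of level $i$. To *place* $x$ at time $t$, take the least $i\ge1$ with $d_x-t\le\Delta_{i+1}$, and append $x$ to the log of the $i$-window containing $d_x$. If $i\ge2$, then $d_x-t>\Delta_i$, so this window begins after $t$.

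Each item is placed when it is admitted. Just before the first step $t$ of an $i$-window with $i\ge2$, we move the items out of its log, oldest first, placing each of them at time $t$. They satisfy $d_x-t<\Delta_i$ and hence go to lower levels. So no item is written more than $r$ times.

At time $t$, the items on level $i$ have eviction steps in $[t,t+f\Delta_i]$, which meets only $f+1$ consecutive $i$-windows. Hence all items of a window have left its log before the next window uses that log.

It follows that the invalid pages of each log form an initial segment, apart from at most $\Delta_1=fB$ pages invalidated by evictions in the current $1$-window. Such a segment has at most $B$ pages, since fully invalid blocks are erased at once. Each log also has fewer than $B$ clean pages. The number of idle pages is at most $2r(f+1)B+fB\le4rfB$. □

Lemma 2.1 with $M=Bf^{r+1}$ now gives the following bound.

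**Corollary 3.2.** *If $f=\lfloor s/(4r)\rfloor\ge2$ and $f^{r+1}>m$, then $\Lambda(m,s,B)\le r/(1-m/f^{r+1})$.*

### 3.2. Many spare blocks

In this subsection all eviction steps are finite and distinct, as provided by Lemma 2.1. A set $G$ of items is a *group with anchor $t$* if $b_x\le t<d_x$ for all $x\in G$.

**Lemma 3.3.** *Consider a sequence of groups, each of which is completely evicted before any item of the next is admitted. For every integer $z\ge1$, their items can be stored with one write each and no pads, so that at every moment there are at most $\ell/z+7zB$ idle pages. Here $\ell$ is the number of these items that are live at that moment.*

**Proof.** For an item $x$ of a group $G$, put
$$u(x)=|\{y\in G:b_y\le b_x\}|,\qquad v(x)=|\{y\in G:d_y\ge d_x\}|.$$
Up to the anchor the set of live items is $\{u\le\ell\}$, and from the anchor on it is $\{v\le\ell\}$.

Split $G$ into $X=\{u\le v\}$ and $Y=\{v<u\}$. Sort $X$ by increasing $u$ and cut it into *strips* of $zB$ items, setting aside a remainder of fewer than $zB$ items. Sort each strip by $v$ and cut it into $z$ *bundles* of $B$ items. Treat $Y$ in the same way with $u$ and $v$ exchanged. Each bundle gets a block of its own. The items set aside are appended, on admission, to one log shared by all the groups.

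Call a bundle *mixed* if some but not all of its items are live. Suppose that the live set is $\{v\le\ell\}$.

- The live items of $Y$ form a prefix of its sorted order. So at most one strip of $Y$ is partly live, and $Y$ has at most $z$ mixed bundles.
- A live item of $X$ satisfies $u\le v\le\ell$. So only the first $\lceil\ell/(zB)\rceil$ strips of $X$ contain live items. Each is sorted by $v$ and has at most one mixed bundle.

The case of the live set $\{u\le\ell\}$ is symmetric. Hence there are always at most $z+\ell/(zB)+1$ mixed bundles.

The block of a bundle that is not mixed is entirely clean, entirely valid or entirely invalid. At most one block is of the last kind, and it is about to be erased. The log has fewer than $B$ clean pages, at most $B$ invalid pages from earlier groups, and fewer than $2zB$ from the current group. The total is at most $\ell/z+(3z+4)B\le\ell/z+7zB$. □

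**Proposition 3.4.** *If $m\ge2$, $J$ is an integer with $1\le J\le m$, and $s\ge65\sqrt{mJ}$, then $\Lambda(m,s,B)\le1+2^{1-J}$.*

**Proof.** Let $w=mB$ and apply Lemma 2.1 with $M=2^Jw$. The number of steps grows by a factor of at most $1+2^{1-J}$. We serve the new trace with one write per item.

Store the items of lifetime at most $w$ by Lemma 3.1, with $r=1$ and $f=\lceil\sqrt m\rceil$. This leaves at most $8\sqrt m\,B$ pages idle.

For $0\le j<J$, put $L=2^jw$ and consider the items with lifetime in $(L,2L]$. For each of them, $[b_x,d_x)$ contains a multiple of $L$. Group the items by the first such multiple. All admissions and evictions of the group with anchor $aL$ lie in $((a-2)L,(a+2)L]$. The groups with a given value of $a\bmod4$ therefore form a sequence to which Lemma 3.3 applies.

There are $4J$ sequences in all, and together they have at most $w$ live items at any moment. Take $z=\lceil\sqrt{m/J}\rceil\le2\sqrt{m/J}$. The number of idle pages is at most
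$$8\sqrt m\,B+\frac wz+28JzB\le65\sqrt{mJ}\,B.\qquad\square$$

### 3.3. Few spare blocks

The timing wheel keeps partly filled blocks on every level, which is too expensive when $s$ is very small. The next construction keeps them on one level at a time.

**Lemma 3.5.** *There is an absolute integer constant $C_0$ with the following property. For all integers $B\ge1$, $f\ge2$ and $w\ge fB$, every trace of capacity $w$ with $N$ steps has a schedule with at most $C_0fB$ idle pages and $O(rN)$ writes, where $r=\lceil\log(w/B)/\log f\rceil$.*

**Proof.** If $N\le w$, a single log suffices. Assume $N>w$. To *empty* a log is to move its items to other logs, block by block, erasing each block in turn and padding the last one if necessary.

We define a procedure $\mathrm{Run}(I,P)$. Here $I$ is a window and $P$ is a log without invalid pages. The log must contain every item that is admitted before $I$ and evicted during $I$. The procedure performs the steps of $I$. It returns a log, again without invalid pages, holding the survivors among the items of $P$ and those admitted during $I$.

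If $I$ is a $1$-window, append the admitted items to $P$ and let the evictions invalidate pages of $P$. At the end, empty $P$ into a new log and return it.

Otherwise create a log $P_{I'}$ for each of the $f$ subwindows $I'$ of $I$, and an exit log. An item belongs in $P_{I'}$ if it is evicted during $I'$, and in the exit log if it outlives $I$. Empty $P$ into these logs. Then do the following for each subwindow $I'$ in order.

1. For each of these logs other than $P_{I'}$ whose last block is partly filled, move the items of that block onto a global log called the *stack*. Pad and erase the block.
2. Call $\mathrm{Run}(I',P_{I'})$.
3. The at most $fB$ items moved in step 1 are now the last items of the stack. Empty the blocks containing them, returning these items to their logs. Fewer than $B$ other items share those blocks. Append them to the stack again in their old order.
4. Empty the log returned in step 2 into the logs where its items belong.

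Finally return the exit log. Each recursive call receives exactly the live items that are evicted during its window. So its requirement is met, and no item is evicted while it is on the stack or in a log of a suspended call.

We run the procedure on successive $r$-windows, passing the log returned by each to the next, and stop when the trace ends.

The logs of suspended calls consist of entirely valid blocks. The stack and the $O(f)$ logs of the running call have $O(B)$ idle pages each, apart from at most $fB$ pages invalidated by evictions in a $1$-window. This gives $O(fB)$ idle pages.

Let $|I|$ count the steps of the trace in $I$. Excluding the work done inside its recursive calls, a call makes $O(|P|+|I|+B)$ writes, plus $O(fB)$ for each call that it starts. Below the top level, $|P|\le|I|$. On the top level $|P|\le w$, and there are at most $2N/w$ calls because $\Delta_r\ge w$. Every level has at most $2N/(fB)$ calls. Each of the $r$ levels therefore costs $O(N)$ writes. □

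**Proposition 3.6.** *For $2\le s\le m$ and $B\ge2$, we have $\Lambda(m,s,B)=O(\min\{B,\log m/\log s\})$.*

**Proof.** First, $\Lambda\le B$. Fill $m$ blocks with the first $mB$ items. At each later step, write the new item into a clean block, move there the other $B-1$ items from the block of the evicted item, and erase that block.

If $s\ge2C_0$, apply Lemma 3.5 with $f=\lfloor s/C_0\rfloor$, for which $\log f=\Omega(\log s)$.

It remains to prove $\Lambda=O(\log m)$ when $2\le s<2C_0$ and $B\ge2C_0$. Keep one block clean as a scratch block. Cut the pages of $m+1$ other blocks into *virtual blocks* of $B'=\lfloor B/(2C_0)\rfloor$ consecutive pages. Apply Lemma 3.5 with block size $B'$ and $f=2$. The resulting schedule makes $O(N\log m)$ writes and has at most $2C_0B'\le B$ idle pages, so it fits in the virtual blocks.

To erase a virtual block, treat in turn each of the at most two physical blocks $Q$ that it meets. For every page of $Q$ outside the virtual block:

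- if it is valid, move its item to the same position in the scratch block;
- if it is invalid, pad that position in the scratch block;
- if it is clean, pad it in $Q$.

Then erase $Q$ and exchange its role with that of the scratch block. A virtual erasure costs at most $2B=O(B')$ writes, and there is at most one for every $B'$ virtual writes. The total remains $O(N\log m)$. □

## 4. Lower bounds

### 4.1. An encoding argument

For a given schedule, let $k_x$ be the number of times that item $x$ is written. We write $a^+=\max\{a,0\}$.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that the following holds. Let $2\le s\le m$, $B\ge2$ and $A=\Lambda(m,s,B)$. Some trace of capacity $mB$ with $N$ steps has a schedule on $m+s$ blocks with $\sum_xk_x\le AN$ and*
$$\frac1N\sum_x\big(\log m-(k_x+1)\log s\big)^+\le A\Big(C_1+\frac{\log m}{B}\Big).\tag{1}$$

**Proof.** Let $w=mB$, $\rho=\lceil\log m\rceil$ and $N=(\rho+1)w$. Consider the traces consisting of rounds $0,\dots,\rho$ of $w$ steps each, in which every round after round 0 evicts the items of the preceding round in some order. There are $(w!)^\rho\ge(w/e)^{\rho w}$ such traces. For each, fix a schedule that has at most $AN$ writes and ends with the last step.

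*Epochs.* Epoch 0 ends with the last step of round 0. Cut the rest of the schedule into epochs, each ending with its $sB$-th write, except that the last may be shorter. Since $sB\le w$, there are at most $AN/(sB)$ boundaries between epochs.

From the end of epoch 0 on, exactly $sB$ pages are not valid. An erasure creates $B$ clean pages and a write uses one. Hence each epoch after epoch 0 contains at most $2s$ erasures.

*Regular items.* Call each write of an item a *copy*. Its *opening* is the last erasure of its block before the write, and its *closing* is the first one after it. An item is *regular* if each of its copies has a closing, and has an opening that lies after epoch 0.

Any other item belongs to round 0, or has a copy in a page that had been clean since the end of epoch 0, or has a copy that is never erased. So at most $w+sB+(w+sB)\le4w$ items are not regular.

A copy of a regular item has two *lags*. The first is the number of boundaries between its opening and its write. The second is the number between its invalidation and its closing. Its page is not valid at any of these boundaries, and no pair of a page and a boundary is counted twice. All the lags together therefore sum to at most $sB\cdot AN/(sB)=AN$.

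*Headers.* The *header* of a schedule consists of:

- the word that gives the type of each operation (step, other write, or erasure);
- the sequence of erased blocks;
- the set of regular items, identified by their admission steps, with their numbers $k_x$ and the lags of their copies.

The word has length at most $2AN$ and determines the epochs. There are at most $AN/B$ erasures and at most $2m$ blocks. The last part takes $O(AN)$ bits if numbers are written in unary. So there are at most $2^{O(AN)}m^{AN/B}$ headers.

Fix a header and a regular item $x$. The epoch in which the first copy of $x$ is written is known. Its first lag gives the epoch of its opening, which leaves at most $2s$ choices for that erasure. The opening determines the closing, which is the next erasure of the same block. The second lag then gives the epoch in which the copy is invalidated. This is the epoch in which the next copy is written or, for the last copy, in which $x$ is evicted.

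Repeating this for all $k_x$ copies leaves at most $(2s)^{k_x}$ possible epochs for the eviction, each with at most $sB$ steps. The number of possible values of $d_x$ is thus at most
$$\min\{w,(2s)^{k_x}sB\}\le w\,2^{k_x-g_x},\qquad\text{where } g_x=\big(\log m-(k_x+1)\log s\big)^+.$$
Every other evicted item has at most $w$ possible eviction steps.

Let $\Gamma$ be the sum of $g_x$ over the regular items, which is determined by the header. At most $w^{\rho w}2^{AN-\Gamma}$ traces share the header. If $\Gamma_0$ is the least value of $\Gamma$ among our schedules, then
$$(w/e)^{\rho w}\le2^{O(AN)}\,m^{AN/B}\,w^{\rho w}\,2^{-\Gamma_0}.$$
Hence $\Gamma_0\le O(AN)+(AN/B)\log m$. The items that are not regular add at most $4w\log m\le4N$ to the sum in (1). □

### 4.2. Lifetimes on many scales

The next instance is described in continuous time. Let $B\ge2$, $w=mB$, and let $J$ be an integer with $1\le J\le m$. Put
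$$L_j=4^j,\qquad\tau=20L_J,\qquad\theta=\frac1{16}\sqrt{J/m}.$$
Divide $w$ *lanes* among classes $1,\dots,J$, with at most $2w/J$ lanes in each class. In a lane of class $j$, cut $[0,\infty)$ into consecutive intervals with lengths in $[L_j,2L_j]$. Each interval $[b_x,d_x)$ with $b_x<\tau$ is an item $x$ of class $j$. We call the resulting set of items a *lane family*.

A *run* for the family is a sequence of operations on a device, stamped with nondecreasing times, in which each item $x$ is stored only at times in $[b_x,d_x]$. An item is *intact* if it is written exactly once and is stored throughout $(b_x,\min\{d_x,\tau\})$. We use two measures of a run:

- $Z$ is the number of items that are not intact, plus the total number of writes of these items;
- $\Phi$ is the integral over $[0,\tau]$ of the number of pages that are not valid.

**Lemma 4.2.** *There is a lane family for which every run with $Z\le2w$, on any number of blocks of $B$ pages, satisfies*
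$$\Phi\ge\frac{\theta w\tau}{16}=\frac{\sqrt{mJ}}{256}\,B\tau .$$

**Proof.** *Choice of the family.* Choose all lengths independently and uniformly from their ranges. Call $x$ *inner* if $b_x>0$ and $d_x\le\tau-L_J$. In each lane the inner items cover all but at most $5L_J=\tau/4$ of $[0,\tau)$. Their total length is therefore between $3w\tau/4$ and $w\tau$.

Two distinct items $x,y$ of the same class $j$ are *neighbors* if $|b_x-b_y|\le\theta L_j$ and $|d_x-d_y|\le\theta L_j$. Neighbors lie in different lanes.

Condition on the lane of an inner item $x$ of class $j$, and consider another lane of that class. An item of this lane that begins within $\theta L_j$ of $b_x$ has a predecessor, which begins in a fixed interval of length $(1+2\theta)L_j<2L_j$. At most two items of the lane begin in that interval. Given the beginning of such an item, its successor begins within $\theta L_j$ of $b_x$ with probability at most $2\theta$. Given also the successor's beginning, the successor ends within $\theta L_j$ of $d_x$ with probability at most $2\theta$.

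So the expected number of neighbors of $x$ is at most $8\theta^2\cdot2w/J=B/16$. By Markov's inequality, $x$ has at least $B/4$ neighbors with probability at most $1/4$. Call an inner item *isolated* if it has fewer than $B/4$ neighbors. The inner items that are not isolated have expected total length at most $w\tau/4$. We may therefore fix a family in which
$$\text{the isolated items have total length at least }w\tau/2.\tag{2}$$

*Waste in a run.* The erasures of a block divide its history into *cycles*. A *cell* is a page together with a cycle of its block, so each cell is written at most once. Its *waste* is the amount of time in the cycle and in $[0,\tau]$ during which the page is not valid. The wastes sum to $\Phi$.

Call an intact isolated item of class $j$ *snug* if its cell has waste less than $\theta L_j$. Let $x$ be such an item, and let its cycle span $[t_0,t_1]$. Since $d_x\le\tau-L_J$, we have $t_1<\tau$ and
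$$(b_x-t_0)+(t_1-d_x)<\theta L_j .$$
In particular $L_j\le t_1-t_0<(2+\theta)L_j$. Hence all snug items of this cycle have class $j$.

Suppose that a cell of the cycle has waste less than $\theta L_j$ and holds an intact item $y$. Then $[b_y,d_y]\subseteq[t_0,t_1]$, and $y$ satisfies the same displayed inequality. Its length lies between $(1-\theta)L_j$ and $(2+\theta)L_j$, so it has class $j$. Thus $y$ is $x$ or a neighbor of $x$. There are at most $\lceil B/4\rceil\le B/2$ such cells, and they include the cells of all snug items of the cycle.

Each of the other cells has waste at least $\theta L_j$ or holds an item that is not intact. There are at least $B/2$ of them, so we can assign a different one to each snug item. To an intact isolated item that is not snug, assign its own cell.

Every intact isolated item $x$ now has a cell that has waste at least $\theta(d_x-b_x)/2$ or holds an item that is not intact. Each cell is assigned at most twice, and a cell of the second kind at most once. All items have length at most $2L_J$. Counting also the isolated items that are not intact, we obtain from (2) that
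$$\frac{w\tau}2\le\frac4\theta\,\Phi+2L_JZ\le\frac4\theta\,\Phi+\frac{w\tau}5 .$$
Therefore $\Phi\ge3\theta w\tau/40\ge\theta w\tau/16$. □

**Corollary 4.3.** *If $B\ge2$, $s\ge1$, and $J$ is an integer with $2^{16}s^2/m<J\le m$, then $\Lambda(m,s,B)\ge1+4^{-J}/8$.*

**Proof.** Turn the family of Lemma 4.2 into a trace of capacity $w$ by admitting the items in order of $b_x$, each evicting its predecessor in its lane. The trace has $N\le w\tau/4=5\cdot4^Jw$ steps.

Given a schedule on $m+s$ blocks, stamp each operation with the time $b_x$ of the latest admission, or with 0 if there has been none. Evict the remaining items at their times $d_x\ge\tau$. This is a run with $\Phi=sB\tau$. Since $s<\sqrt{mJ}/256$, it has $Z>2w$.

An item that is never moved is intact, and one that is moved $k\ge1$ times contributes $k+2\le3k$ to $Z$. So there are more than $2w/3\ge4^{-J}N/8$ moves. □

## 5. Proof of the main theorems

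**Proof of Theorem 1.1.** We begin with (b). For $s\le m/300$ and large $m$, the integer $J=\lfloor2^{16}s^2/m\rfloor+1$ is at most $m$, and Corollary 4.3 gives the lower bound. For $65\sqrt m\le s\le m$, the upper bound is Proposition 3.4 with $J=\lfloor s^2/(65^2m)\rfloor$. For $\sqrt m\le s<65\sqrt m$, Proposition 3.6 gives $\Lambda=O(1)$, which suffices.

In (a), the upper bound is Proposition 3.6. For the lower bound, write $A=\Lambda(m,s,B)\ge1$. The left side of (1) is at least $\log m-(A+1)\log s$, so
$$\log m\le A\Big(2\log s+C_1+\frac{\log m}B\Big).$$
Hence $A=\Omega(\min\{B,\log m/\log s\})$. Since $s\le\sqrt m$, Corollary 4.3 with $J=2^{16}+1$ bounds $A-1$ below by a positive absolute constant. Therefore $A-1=\Omega(A)$, and (a) follows.

In (c), Corollary 3.2 gives $A\le r+o(1)$. As $B\ge\log m$, the right side of (1) is then bounded. Every item with $k_x\le r-1$ contributes at least $\log(m/s^r)$ to the sum in (1), and this quantity tends to infinity. So the fraction of such items tends to 0, and $A\ge\frac1N\sum_xk_x\ge r-o(1)$. □

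**Proof of Theorem 1.2(a).** A cache with $nB$ individually writable spaces can always hold a superset of the items stored by a given flash policy. When that policy admits an item that the cache lacks, the cache writes it into an empty space or over an item that is no longer on the device. This gives at least as many hits with no more writes, and proves the upper bound.

For the lower bound, put $J=\lceil\log n\rceil$, $s=\lceil65\sqrt{nJ}\rceil$ and $m=n-s$. For large $n$ we have $m\ge n/2$ and $J\le m$. Compute an optimal policy for $nB$ spaces by the algorithm of [9].

The history of each space is a sequence of *stays*, each beginning with a write. A stay with $h$ hits has value $h-\alpha$, and the values sum to ${}_{\mathrm m}\mathrm{OPT}$. Discard the stays whose value is not positive, and then keep only the $mB$ spaces of largest total value. The remaining $N$ stays have total value $U\ge(m/n)\,{}_{\mathrm m}\mathrm{OPT}$. Each has value at least $\delta=\lfloor\alpha\rfloor+1-\alpha>0$, so $N\le U/\delta$.

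Regard the stays, in order of their beginnings, as the items of a trace of capacity $mB$. Whenever an eviction is required, choose a stay that has ended. One exists because only $mB$ spaces were kept. Proposition 3.4 gives a schedule for this trace on $n$ blocks with at most $(1+2/n)N$ writes.

The flash policy follows this schedule, except that it evicts an item as soon as its stay ends and replaces later moves of that stay by pads. Each stay still begins with a miss and receives all its hits. The utility is at least
$$U-\frac{2\alpha N}{n}\ge\Big(1-\frac{2\alpha}{\delta n}\Big)\Big(1-\frac sn\Big)\,{}_{\mathrm m}\mathrm{OPT},$$
which is the claimed bound.

If $N\le mB$, the schedule just writes the items in order. Otherwise the device has size polynomial in the length of $\mathcal R$, and the construction of Proposition 3.4 consists of sorting and scanning $O(N)$ items. So the policy is found in polynomial time. □

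The same argument handles a hard limit on writes. Suppose that a policy for $nB$ individually writable spaces obtains $H$ hits with $W$ writes. Keep the $mB$ spaces with the most hits. If they have $N>mB$ stays, discard the $\lceil2N/n\rceil\le3N/n$ stays with the fewest hits. The resulting flash policy makes at most $W$ writes, copies included, and obtains at least $(1-O(\sqrt{\log n/n}))H$ hits, with an absolute implied constant.

**Proof of Theorem 1.2(b).** Take the family of Lemma 4.2 with $m=n$, $w=nB$ and $J=\lfloor(\log n)/8\rfloor$. Then $\tau\le20n^{1/4}$ and $\theta=\Theta(\sqrt{\log n/n})$.

Put $h_x=\lceil(1+\alpha)(d_x-b_x)\rceil$, so that $h_x\ge4(1+\alpha)$. Request $x$ at $h_x+1$ equally spaced times from $b_x$ to $d_x$. Consecutive requests for $x$ are at most one time unit apart. Let $\mathcal R$ list all requests in order of time, with last requests preceding first requests in case of a tie.

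Giving each lane a cache space of its own shows that ${}_{\mathrm m}\mathrm{OPT}\ge U^*$, where
$$0<U^*=\sum_x(h_x-\alpha)\le2(2+\alpha)w\tau .$$

Consider a flash policy on $n$ blocks, and write its utility as $U^*-D$. We may assume that it evicts each item after its last request, replacing later moves of that item by pads. Stamping each operation with the time of the latest request, or with 0 if there has been none, gives a run.

Let $\mu_x$ be the number of misses on $x$ after its first request, and let $k_x$ be the number of writes of $x$. Put $\mu=\sum_x\mu_x$ and $\kappa=\sum_x(k_x-1)^+$. Item $x$ contributes $\mu_x+\alpha(k_x-1)$ to $D$, and pads only increase $D$. If $k_x=0$, then $\mu_x=h_x\ge2\alpha$, so the contribution of $x$ is at least $\mu_x/2$. Hence
$$D\ge\mu/2+\alpha\kappa.\tag{3}$$

An item with $\mu_x=0$ and $k_x=1$ is intact. So at most $\mu+\kappa$ items are not intact, and they are written at most $\mu+2\kappa$ times in all. This gives $Z\le2\mu+3\kappa$.

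At each time in $[0,\tau)$ there is one current item in each lane, and the device has exactly $w$ pages. Except at finitely many times, the number of pages that are not valid therefore equals the number of current items that are not stored. An item that is absent at some time strictly between two of its requests misses the second of them. It follows that $\Phi\le\mu$.

By Lemma 4.2, either $2\mu+3\kappa>2w$ or $\mu\ge\theta w\tau/16$. With (3), this yields
$$\frac D{U^*}\ge\frac1{2(2+\alpha)}\min\Big\{\frac{\min\{1/2,\,2\alpha/3\}}{\tau},\ \frac\theta{32}\Big\}\ge c_\alpha\sqrt{\frac{\log n}n}$$
for a suitable $c_\alpha>0$ and all large $n$. Every flash policy thus has utility at most $(1-c_\alpha\sqrt{\log n/n})\,U^*$. Since $U^*\le{}_{\mathrm m}\mathrm{OPT}$, the theorem follows. □
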